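# Tight Outlier Budgets for Online k-means Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In online k-means with $z$ outliers, points arrive in an arbitrary order, and each one is irrevocably selected as a center, marked as an outlier, or left to be served. Bhaskara and Ruwanpathirana (2020) gave an algorithm that marks $O(z)$ points when it has good estimates of $\log n$ and of the optimal cost. We strengthen their theorem and determine the price of keeping to the outlier budget.

1. Given an upper bound $\xi$ on the optimum, our algorithm marks at most $(1+\delta)z$ points. For $0<\delta\le1/2$, it selects $O(k\log^2(1/\delta)+k\log n)$ centers, and all unmarked points together cost $O(\xi\log(1/\delta))$. It can also mark **at most $z$** points, in which case $\log z$ replaces $\log(1/\delta)$.
2. We prove matching lower bounds for the squared logarithm in the number of centers and for the logarithm in the cost.
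3. If $\xi$ underestimates the optimum, the logarithm of the error is added to $\log n$ in the number of centers. In the earlier bound the two were multiplied.

**Keywords:** Online algorithms, k-means clustering, Outliers, Lower bounds

## 1. Introduction

The k-means problem asks for $k$ centers that minimize the sum of squared distances from the data to their nearest centers. A few distant points can dominate this sum. Following Charikar et al. (2001), one therefore allows a solution to discard $z$ points. Offline, a constant factor is achievable without exceeding this budget (Krishnaswamy et al., 2018).

Sampling algorithms are faster, but usually discard more. Grunau and Rozhoň (2022) showed that offline adaptive sampling with $O(k/\delta)$ centers, followed by discarding every point beyond a distance threshold, removes $(1+\delta)z$ points and has ratio $O(1/\delta)$. They also obtain this ratio with $k$ centers by local search. With the extra centers, they obtain a constant ratio by discarding the farthest points at the end.

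**Online model.** We study the setting in which every decision is final. When a point arrives, the algorithm adds it to the center set $C$, adds it to the marked set $M$, or does neither. Costs are measured against the final $C$. The sequence is fixed in advance, and its length $n$ is unknown to the algorithm.

Without outliers, the basic tool is the sampling rule of Meyerson (2001), which Liberty et al. (2016) adapted to k-means. Later work examined the role of the arrival order (Moshkovitz, 2021; Bhattacharjee and Moshkovitz, 2021; Hess et al., 2021) and of adaptively chosen inputs (Cohen et al., 2026). Guo et al. (2021) allow outliers, but in a model where both the centers and the outliers can be revised.

The closest result is the main theorem (Theorem 2) of Bhaskara and Ruwanpathirana (2020). We know of no later improvement of it in the same model. Given a target cost $\xi>0$, write

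$$\Xi=\max(\xi,\mathrm{OPT}),\qquad \Lambda=\lceil\log_4(\Xi/\xi)\rceil ,$$

so that $\Lambda=0$ when $\xi\ge \mathrm{OPT}$. For parameters $L>1$ and $\epsilon\in(0,1)$, their algorithm achieves

$$|C|=O\Big(\frac k\epsilon(\log n+L)(1+\Lambda)\Big),\qquad |M|=O\Big(z\Big(1+\frac{\log n}{L}\Big)(1+\Lambda)\Big), \tag{1}$$

and the unmarked *inliers* cost $O(\mathrm{OPT})+\epsilon\xi$.

### 1.1. Our results

**The objective.** Let $V$ be the input, with $n\ge2$ and $1\le z\le n$. Fix any set $V_{\rm in}\subseteq V$ of inliers with $|V\setminus V_{\rm in}|\le z$, and let OPT be its optimal k-means cost. In the lower bounds, $V_{\rm in}$ is the set that minimizes OPT. The *total cost* of a solution is $\sum_{u\in V\setminus M}d^2(u,C)$. It includes the outliers that the algorithm leaves unmarked.

For $\delta\in[0,1]$, define

$$\ell=\ell(\delta)=\Big\lceil\log_2\Big(2+\frac{3z}{k+\delta z}\Big)\Big\rceil=\Theta\Big(\log\big(2+\min\{1/\delta,\;z/k\}\big)\Big).$$

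**Theorem 1** *There is a randomized online algorithm that takes $k$, $z$, $\xi>0$, $\epsilon\in(0,1)$ and $\delta\in[0,1]$, and on every input in $\mathbb R^d$ satisfies all of the following with probability at least $9/10$.*

1. *$|M|\le(1+\delta)z+2z\Lambda$.*
2. *$|C|=O\big(k\ell^2+\frac k\epsilon(\log n+\Lambda)\big)$.*
3. *$\sum_{u\in V_{\rm in}\setminus M}d^2(u,C)\le 3\,\mathrm{OPT}+\epsilon\,\Xi\le4\,\mathrm{OPT}+\epsilon\xi$.*
4. *The total cost is $O(\mathrm{OPT}+\ell\xi)$.*
5. *The amortized time per point is $O\big(d\,(k\ell2^\ell+\frac k\epsilon(\log n+\Lambda))\big)$.*

For constant $\delta$ we have $\ell=O(1)$. The theorem then improves on (1) for every $L$, uses no estimate of $n$, and also bounds the total cost. The time per point remains $\widetilde O(kd)$ for fixed $\epsilon$, although our bound is amortized.

The main new feature is that $\delta$ can be arbitrarily small. With $\delta=0$ and $\xi\ge\mathrm{OPT}$, the algorithm marks at most $z$ points. For fixed $\epsilon$ and $z\ge2$, it then uses $O(k\log^2z+k\log n)$ centers and has total cost $O(\xi\log z)$.

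Small $\delta$ does require more time, because the algorithm stores $O(k\ell2^\ell+k\Lambda)$ auxiliary points. For constant $\delta$, these points could all be selected as centers without changing item 2.

**Lower bounds.** The dependence on $\ell$ in items 2 and 4 is optimal, even with unlimited time and memory.

**Theorem 2** *Let $\alpha\ge1$, let $N$ be a positive integer, and let $z\ge 8^5(k+\delta z)$. Suppose that on every input with $n\le2z$ and $\mathrm{OPT}\le\xi$, an online algorithm achieves $|M|\le(1+\delta)z$, $|C|\le N$ and total cost at most $\alpha\xi$, with probability at least $3/4$. Then:*

1. *$N=\Omega(k\ell^2)$, however large $\alpha$ is.*
2. *$\alpha\ge\frac16\big\lfloor\log_4\frac{z}{\lceil\delta z\rceil+N+k}\big\rfloor$.*
3. *If the algorithm is deterministic, then $N+k\ge\min\{k/(2\delta),\sqrt{kz/2}\}$.*

For example, take $\delta=0$, $z\ge k^2$ large, and $n\le 2z$. The optimal number of centers is then $\Theta(k\log^2z)$, and with that many centers the optimal $\alpha$ is $\Theta(\log z)$. Deterministic algorithms need $\Omega(\sqrt{kz})$ centers.

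The term of order $z\Lambda$ in Theorem 1 is also needed for a constant ratio, unless that many centers are selected.

**Theorem 3** *Let $\alpha\ge1$. Suppose an online algorithm has total cost at most $\alpha(\mathrm{OPT}+\xi)$ with probability at least $3/4$ on every input. For every integer $J\ge1$, there is an input with $\mathrm{OPT}\le(4\alpha)^J\xi$ on which $|M|+|C|\ge Jz/4$ with probability at least $1/2$.*

These lower bounds concern the total cost. We do not claim that the term $\frac k\epsilon(\log n+\Lambda)$ is optimal in all its parameters.

## 2. Notation and outline

Points that arrive at different times are treated as distinct. We write $d(u,S)$ for the distance from $u$ to $S$, with $d(u,\emptyset)=\infty$, and $C^*$ for optimal centers of $V_{\rm in}$. Let $x_+=\max(x,0)$. A *$\rho$-packing* is a set whose pairwise distances all exceed $\rho$. We write $\mathrm{pk}(X,\rho)$ for the largest size of a $\rho$-packing contained in $X$.

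We use one external result. Let $Z\ge0$ be a function of independent variables. Suppose there are functions $Z_i$, with $Z_i$ not depending on the $i$th variable, such that $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$. Boucheron et al. (2000) prove that for $x>0$,

$$\Pr[Z\ge\mathbb EZ+x]\le e^{-x^2/(2\mathbb EZ+2x/3)},\qquad \Pr[Z\le\mathbb EZ-x]\le e^{-x^2/(2\mathbb EZ)}. \tag{2}$$

These bounds apply to $Z=\mathrm{pk}(X,\rho)$ when points belong to $X$ independently. To see this, let $Z_y=\mathrm{pk}(X\setminus\{y\},\rho)$ and fix a maximum packing. Only its members can have $Z_y<Z$.

### 2.1. Outline of the paper

Section 3 contains the main idea, which is the rule for marking points. Section 4 handles an underestimate of the optimum. Section 5 adds a second sample of centers and proves Theorem 1, with one counting lemma deferred to Appendix A. Section 6 proves the lower bounds.

**Borrowed ideas.** Phases governed by sums of probabilities, and a second sample that refines the cost, appear in Bhaskara and Ruwanpathirana (2020). Thresholds of order $\mathrm{OPT}/(\delta z)$ appear in Grunau and Rozhoň (2022). Lemma 8 is Meyerson's ring argument in a high-probability form (compare Braverman et al., 2011). Our delays use memorylessness much as the random shifts of Miller et al. (2013) do. The price test in Section 5 combines the doubling algorithm of Charikar et al. (2004) with the greedy rule of Plesník (1987).

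## 3. Online marking of outliers

**Outline of the argument.** Every outlier left unmarked allows us to mark one inlier without exceeding the budget. We arrange the computation in phases, so that each completed phase leaves enough outliers unmarked to pay for the next one. The next phase can then afford to mark twice as many inliers.

The difficulty is a group of distant points that keeps growing. Selecting a center too late wastes marks. Selecting one just as the group stops growing wastes a center. We therefore wait for a random number of nearby arrivals. The delay is distributed so that, when it expires, more nearby points are likely to follow. If this happens in many separated places, most of those points must be outliers, and all of them are left unmarked.

### 3.1. A single phase

A phase has a guess $g>0$ and positive integer parameters $h$ and $s$. Put

$$\kappa=20kh,\qquad R=\sqrt{g/(\kappa s)},\qquad r=2^{-h}R .$$

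We will always ensure that

$$2^h\kappa s\ge z. \tag{3}$$

> **Algorithm 1: Phase$(g,h,s)$**
>
> Start with $F=\emptyset$, $Q=0$ and no watchers. Every point added to $F$ is also added to $C$. When $u$ arrives:
>
> 1. Draw an independent label $\lambda_u\in\{1,\dots,h,\infty\}$ with $\Pr[\lambda_u\le j]=2^{j-h}/s$ for $1\le j\le h$. If $\lambda_u<\infty$ and $d(u,F)>8R$, store $u$ as a *watcher* with counter $\lambda_us$.
> 2. Delete each watcher $y$ with $d(y,F)\le8R$. Decrement the counter of each remaining watcher within distance $2R$ of $u$, including $u$ itself.
> 3. Let $D_u=d(u,F)$, and apply the first case that holds.
>    - Some counter is zero: $u$ is a *trigger*. Add it to $F$.
>    - $D_u>10R$: $u$ is *flagged*.
>    - $D_u>r$: $u$ is a *middle* point. Let $q_u=D_u^2/(100R^2s)$. Add $q_u$ to $Q$, and add $u$ to $F$ with probability $q_u$.
>    - Otherwise, $u$ is a *near* point.
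> 4. If there have been $50\kappa$ triggers, or if $Q\ge9\kappa$, the phase is *complete* and stops.

Since $q_u\le1/s$, we always have $Q\le9\kappa+1$. Together with (3), this gives

$$\sum_{u\text{ middle}}D_u^2=\frac{100gQ}{\kappa}\le1000g,\qquad D_u^2\le r^2\le\frac gz\ \text{ for near }u. \tag{4}$$

**Definition 4** *A phase is successful if both of the following hold.*

1. *It flags at most $3\kappa s$ inliers.*
2. *If it is completed, then at least $6\kappa s$ of its points are unflagged outliers.*

**Lemma 5** *If $g\ge\mathrm{OPT}$, then a phase is successful with probability at least $1-1000^{-h}$, conditioned on any history before it starts.*

For the rest of this subsection, assume $g\ge\mathrm{OPT}$ and fix the starting time. We consider only points from that time on, and draw labels for all of them in advance. We let the phase run until it is complete or the input ends. Interrupting it earlier cannot make it unsuccessful.

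Let $P_i$ be the set of points in the $i$th optimal cluster that lie within $R$ of its center. Each $P_i$ has diameter at most $2R$. Call the points of $\bigcup_iP_i$ *core* points. At most $\mathrm{OPT}/R^2\le\kappa s$ inliers are not core.

The *followers* of $y$ are $y$ itself and the later points within $2R$ of $y$. Let $\nu_t(y)$ be the number of followers that have arrived by time $t$. This number is not random. Define

$$X_t=\{y:\lambda_ys\le\nu_t(y)\},\qquad Y_t=\{y:(\lambda_y+1)s\le\nu_t(y)\},$$

and let $H_t=\mathrm{pk}(X_t,6R)$ and $G_t=\mathrm{pk}(Y_t,6R)$.

**Lemma 6** *If $\lambda_y<\infty$, the phase flags no follower of $y$ after the first $\lambda_ys$. The number of triggers up to time $t$ is at most $H_t$.*

**Proof** After $\lambda_ys$ followers have been processed, we have $d(y,F)\le8R$. Otherwise $y$ was stored and never deleted, so its counter reached zero and a point within $2R$ of $y$ entered $F$, a contradiction. Later followers are therefore within $10R$ of $F$.

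For each trigger, choose a watcher whose counter reached zero at that step. These watchers lie in $X_t$. Suppose $y$ is chosen for trigger $u$, and $y'$ for a later trigger. Then $d(y,u)\le2R$ and $d(y',u)>8R$, so $d(y,y')>6R$. ■

**Lemma 7** *With probability at least $1-2^ke^{-\kappa/2}$, the phase flags at most $3\kappa s$ inliers.*

**Proof** Let $T_i$ count the points of $P_i$ that precede its first point with a finite label. If there is no such point, count all of them. The remaining points of $P_i$ are followers of that first point. By Lemma 6, at most $T_i+hs$ points of $P_i$ are flagged.

The $T_i$ are independent, and $\Pr[T_i\ge x]\le e^{-x/s}$ for $x\ge0$. Hence $\mathbb Ee^{T_i/(2s)}\le2$, and Markov's inequality gives $\Pr[\sum_iT_i>\kappa s]\le2^ke^{-\kappa/2}$. Outside this event, the number of flagged inliers, including those that are not core, is at most $\kappa s+khs+\kappa s\le3\kappa s$. ■

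The next two lemmas treat the two ways of completing a phase.

**Lemma 8** *With probability at least $1-8^{kh}e^{-\kappa/2}$, the following holds: if $Q$ reaches $9\kappa$, then at least $6\kappa s$ middle points are outliers.*

**Proof** Divide each $P_i$ into rings by distance to its center, using the intervals $[0,r/2]$, $(r/2,r]$, $(r,2r],\dots,(R/2,R]$. There are at most $k(h+2)\le3kh$ rings. Call a middle core point *early* if its ring contains no point of $F$ when it arrives.

A middle core point $u$ that is not early cannot lie in an innermost ring, because then $D_u\le r$. It therefore satisfies $D_u\le3d(u,C^*)$. Such points contribute at most $9\,\mathrm{OPT}/(100R^2s)\le\kappa$ to $Q$. Inliers that are not core contribute at most $\kappa s\cdot(1/s)=\kappa$.

Let $Q'$ be the running sum of $q_u$ over early points, and let $A$ count the early points added to $F$. Then $A\le3kh$. Since $e^{q/2}(1-q/2)\le1$, the process $e^{Q'/2}2^{-A}$ is a supermartingale starting at $1$. So at the end, $\Pr[Q'>\kappa]\le8^{kh}e^{-\kappa/2}$.

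Outside this event, inliers contribute at most $3\kappa$ to $Q$. If $Q\ge9\kappa$, outliers contribute at least $6\kappa$, and each contributes at most $1/s$. ■

**Lemma 9** *With probability at least $1-2e^{-2\kappa}$, the following holds: if the phase has $50\kappa$ triggers, then it leaves at least $6\kappa s$ outliers unflagged.*

**Proof** We first show that for every fixed $t$,

$$\mathbb EH_t\le2\,\mathbb EG_t+4\kappa. \tag{5}$$

Let $j(y)=\lfloor\nu_t(y)/s\rfloor$. Then $y\in X_t$ exactly when $\lambda_y\le j(y)$, and $y\in Y_t$ exactly when $\lambda_y\le j(y)-1$. Split $X_t$ into $X'$, where $j(y)=1$, and $X''$, where $j(y)\ge2$.

A $6R$-packing contains at most $k$ core points. By (3), the expected number of other points with label $1$ is at most $(z+\kappa s)2^{1-h}/s\le3\kappa$. Thus $\mathbb E\,\mathrm{pk}(X',6R)\le4\kappa$.

For $j\ge2$ we have $\Pr[\lambda_y\le j-1\mid\lambda_y\le j]\ge1/2$. Condition on $X''$ and choose a maximum packing in it. The labels are independent, so each member of this packing lies in $Y_t$ with conditional probability at least $1/2$. Hence $\mathbb E\,\mathrm{pk}(X'',6R)\le2\,\mathbb EG_t$. Adding the two bounds proves (5).

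Both $H_t$ and $G_t$ are nondecreasing. All points of $Y_t\setminus Y_{t-1}$ lie within $2R$ of the point arriving at time $t$, so $G_t\le G_{t-1}+1$. Let $\tau$ be the first time at which $\mathbb EG_\tau\ge16\kappa$, or $\tau=n$ if there is no such time. This time is deterministic, and $\mathbb EG_\tau\le16\kappa+1$.

By (5), $\mathbb EH_\tau\le37\kappa$. Applying (2) gives

$$\Pr[H_\tau\ge50\kappa]\le\exp\Big(-\frac{169\kappa}{74+26/3}\Big)\le e^{-2\kappa}.$$

If $\tau<n$, it also gives $\Pr[G_\tau\le8\kappa]\le e^{-\mathbb EG_\tau/8}\le e^{-2\kappa}$. Exclude these events.

Suppose trigger number $50\kappa$ occurs at time $t$. Lemma 6 gives $H_t\ge50\kappa>H_\tau$, so $t>\tau$. In particular $\tau<n$, and the phase is still running at time $\tau$.

Take a $6R$-packing of $8\kappa$ points in $Y_\tau$. By Lemma 6, each has a set of $s$ unflagged followers in the phase. These sets are at distance more than $2R$ from one another. They are therefore disjoint, and each $P_i$ meets at most one of them. So they contain at least $(8\kappa-k)s$ points that are not core. At most $\kappa s$ of these are inliers, which leaves at least $6\kappa s$ outliers. ■

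**Proof [of Lemma 5]** The failure probabilities in Lemmas 7–9 sum to

$$(2^k+8^{kh})e^{-10kh}+2e^{-40kh}\le(11e^{-10})^{kh}\le1000^{-h}.\qquad■$$

### 3.2. Keeping to the budget

> **Algorithm 2: Epoch$(g,\delta)$**
>
> 1. Set $h=\ell(\delta)$, $\kappa=20kh$ and $s_0=\lceil(k+\delta z)/(3\kappa)\rceil$.
> 2. Run Phase$(g,h,2^js_0)$ for $j=0,1,\dots,h$ in turn.
> 3. Add the first $4\kappa$ flagged points of the epoch to $C$, but not to $F$. Add later flagged points to $M$.
> 4. The epoch *expires* as soon as its last phase is complete or it has flagged more than $z+3\kappa s_0$ points.

The choices of $h$ and $s_0$ give $2^h\kappa s_0\ge z$, so every phase satisfies (3).

**Lemma 10** *An epoch always marks at most $(1+\delta)z$ points. If $g\ge\mathrm{OPT}$, it expires with probability at most $1/100$.*

**Proof** The number of flagged points is at most

$$z+3\kappa s_0+1\le(1+\delta)z+k+3\kappa+1\le(1+\delta)z+4\kappa.$$

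The first $4\kappa$ are not marked, which proves the first claim.

If $g\ge\mathrm{OPT}$, all phases are successful except with probability $(h+1)1000^{-h}\le1/100$. Assume they are. At any time in phase $j$, the earlier phases have left at least $6\kappa s_0(2^j-1)$ outliers unflagged. The number of flagged points is therefore at most

$$\underbrace{z-6\kappa s_0(2^j-1)}_{\text{outliers}}+\underbrace{3\kappa s_0(2^{j+1}-1)}_{\text{inliers}}=z+3\kappa s_0.$$

Completing the last phase would require $6\kappa2^hs_0>z$ outliers. So neither condition for expiry is met. ■

## 4. Setting the guess for the optimum

Epoch $0$ is Epoch$(\xi,\delta)$. When epoch $i-1$ expires, we start epoch $i$, which is Epoch$(4^i\xi,1)$. Since $\ell(1)\le3$, these later epochs have at most four phases each. We call the whole procedure the *filter*.

**Theorem 11** *With probability at least $0.97$, the filter has all of the following properties.*

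1. *It starts no epoch after epoch $\Lambda$, and so $|M|\le(1+\delta)z+2z\Lambda$.*
2. *It selects $O(k\ell^2+k\Lambda)$ centers.*
3. *It creates $O(k\ell2^\ell+k\Lambda)$ watchers.*

**Proof** We have $\Xi\le4^\Lambda\xi<4\Xi$. By Lemma 10, item 1 fails with probability at most $1/100$.

A phase selects at most $50\kappa$ triggers and, in expectation, at most $9\kappa+1$ middle points. Each epoch selects at most $4\kappa$ flagged points. So epochs $0,\dots,\Lambda$ select $O(k\ell^2+k\Lambda)$ centers in expectation.

A point arriving with $d(u,F)>8R$ is a trigger, a flagged point, or a middle point with $q_u>0.64/s$. Every phase therefore has $O(z+\kappa s)$ such points. Each becomes a watcher with conditional probability $1/s$, giving $O(z/s+\kappa)$ watchers in expectation. In phase $j$ we have $z/s\le2^{h-j}\kappa$, so an epoch creates $O(2^h\kappa)$ watchers in expectation.

Apply Markov's inequality to the two totals over epochs $0,\dots,\Lambda$, with failure probability $1/100$ each. ■

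## 5. An O(1) approximation on the inliers

Near inliers are individually cheap, but there may be very many of them. We serve them with a second sample $S$, which is added to $C$ and has no effect on the filter.

**Description of Algorithm 3.** Let $K=\lceil2^{33}k/\epsilon\rceil$; we have not optimized the constant. The algorithm has a *level* $a$ and a *price* $f=4^a\xi/K$. Some points $v\in S$ are *tracked* and have a radius $\rho_v$. Two tracked points *conflict* if $d(v,w)\le\max(\rho_v,\rho_w)/8$. We maintain a conflict-free set $W$ of tracked points. A large $W$ is evidence that the price is too low.

To *raise the level*, increase $a$ by one and double all radii. Then scan $W$ in nondecreasing order of radius, deleting each point that conflicts with one already retained.

> **Algorithm 3: The second sample**
>
> Start with $a=0$ and $S=W=\emptyset$. When the filter reports a middle or near point $u$ in epoch $i$:
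>
> 1. Raise the level until $a\ge i$.
> 2. Add $u$ to $S$ with probability $p_u=\min\{1,\ \min(D_u,d(u,S))^2/f\}$.
> 3. If $u$ is near and was added, track it. Let $\rho_u$ be the power of two in $(\sqrt{p_uf}/16,\ \sqrt{p_uf}/8]$. Delete from $W$ the points that conflict with $u$, and insert $u$.
> 4. While $|W|>102K$, raise the level.

The last loop terminates, since any two points conflict once the radii are large enough. We always have $|W|\le102K+1$.

### 5.1. Analysis

Condition on a run of the filter that satisfies Theorem 11. The types of the points and the numbers $D_u$ are now fixed. Let $f^*=2^{25}\Xi/K$, and let $\mathcal G$ be the event that the price never exceeds $f^*$.

**Lemma 12** *$\Pr[\mathcal G]\ge0.98$.*

**Proof** For a near point in an epoch with guess $g$, we have $f\ge g/K$. By (4), $p_u\le K/z$. So the expected number of tracked outliers is at most $K$. Also, the sum of $d^2(u,C^*)/p_u$ over tracked inliers has expectation at most OPT. With probability at least $0.98$, these two quantities are at most $100K$ and $100\,\mathrm{OPT}$. Assume this.

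The initial price, and any price reached by a raise in step 1, is at most $4\Xi/K$. Consider a raise in step 4, from price $f$. The closed balls of radius $\rho_u/16$ around the points $u\in W$ are disjoint. At most $k\le K$ of them meet $C^*$, and at most $100K$ are centered at outliers. Hence at least $K$ tracked inliers satisfy

$$d(u,C^*)>\rho_u/16>\sqrt{p_uf}/256 .$$

The second inequality holds at the current price, because radii double whenever the price quadruples. It follows that $Kf/2^{16}<100\,\mathrm{OPT}$. The new price $4f$ is therefore at most $f^*$. ■

**Lemma 13** *If the final level is $a^*$, the number of tracked points with $p_u\ge1/n$ is $O(K(\log n+a^*))$.*

This statement is deterministic, and is proved in Appendix A.

**Lemma 14** *The probability that $\mathcal G$ holds and $\sum_{u\in V_{\rm in}\setminus M}d^2(u,C)>3\,\mathrm{OPT}+\epsilon\Xi$ is at most $1/100$.*

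**Proof** Unmarked points that are neither middle nor near belong to $C$ and cost nothing. Let $P$ be the set of middle and near points in one optimal cluster, and suppose $m=|P|>0$. Let $\mu$ be its mean, let $m\sigma^2=\sum_{u\in P}d^2(u,\mu)$, and let $\beta=d(\mu,C)$ for the final $C$. Serving all of $P$ from the center nearest to $\mu$ gives

$$\sum_{u\in P}d^2(u,C)\le m\sigma^2+m\beta^2\le3m\sigma^2+2m(\beta-\sigma)_+^2. \tag{6}$$

Implement step 2 with independent uniform variables $\omega_u\in[0,1)$, adding $u$ when $\omega_u<p_u$. Fix $x>0$ and put $b_u=(\sigma+x-d(u,\mu))_+$.

Suppose that $\mathcal G$ holds and $\beta>\sigma+x$. Every $u\in P$ with $b_u>0$ then satisfies $d(u,C)>b_u$. Such a point was not selected, and on its arrival both $D_u$ and $d(u,S)$ exceeded $b_u$. Hence $\omega_u\ge\min(1,b_u^2/f^*)$. The $b_u$ are not random, so

$$\Pr[\mathcal G\text{ and }\beta>\sigma+x]\le\exp\Big(-\sum_{u\in P}b_u^2/f^*\Big)\le e^{-mx^2/f^*}.$$

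For the last step, the average of $d(u,\mu)$ is at most $\sigma$. So the average of $b_u$ is at least $x$, and the average of $b_u^2$ is at least $x^2$.

Integrating the tail gives $\mathbb E[m(\beta-\sigma)_+^2\mathbf 1_{\mathcal G}]\le f^*$. By Markov's inequality, the sum of these variables over all clusters exceeds $100kf^*$ with probability at most $1/100$. The terms $m\sigma^2$ sum to at most OPT, and $200kf^*\le\epsilon\Xi$. Summing (6) completes the proof. ■

**Proof [of Theorem 1]** Run the filter together with Algorithm 3, and condition on a filter run as above. It has at most $\ell+1+4\Lambda$ phases.

By (4) and $f\ge g/K$, each phase contributes at most $1000K$ middle points to $S$ in expectation. The expected number of points added with $p_u<1/n$ is at most $1$. So with probability at least $0.99$, these two kinds of points number $O(K(\ell+\Lambda))$.

Combine this event with Theorem 11 and Lemmas 12 and 14. The total failure probability is at most $0.07$. Items 1 and 3 follow directly.

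For item 2, the event $\mathcal G$ gives $4^{a^*}\le2^{25}\Xi/\xi$, so $a^*\le\Lambda+13$. Also $\ell=O(\log n)$, because $z\le n$. Lemma 13 now gives $|S|=O(K(\log n+\Lambda))$, and Theorem 11 bounds the remaining centers.

For item 4, it remains to pay for the unmarked outliers. By (4), the near outliers cost at most $z\cdot4\Xi/z=4\Xi$. All middle points together cost at most

$$1000(\ell+1)\xi+\sum_{i=1}^\Lambda4000\cdot4^i\xi=O(\ell\xi+\Xi).$$

For item 5, an arrival needs one distance computation for each center and each watcher. A watcher's distance to $F$ is updated when a point enters $F$. There are $O(1+\Lambda)$ raises. Each takes time $O(d|W|^2)=O(dnK)$, which adds $O(dK(1+\Lambda))$ per point. ■

## 6. Lower bounds

Write $\Delta=\delta z$. We say that a run *succeeds* if it meets the guarantees assumed in the theorem being proved. We use two kinds of input.

**Bursts.** Place sites on the real line at spacing $2\sqrt{\alpha\xi}$. A *burst* is a run of consecutive copies of a new site. The algorithm *takes* a burst at the first of its points that it does not mark. The *gain* of this take is the number of points in the burst from that one on. Thus $n-|M|$ is at most the total gain.

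In a run that succeeds, every taken burst contains a center, so there are at most $N$ takes. In any run, we count only the first $N$ takes and their gains.

**Orthogonal points.** Here the $t$th point is a multiple of the $t$th basis vector. Call a point *paid* if it is neither marked nor selected. A paid point costs at least its squared norm.

**Proof [of Theorem 2]** *Item 1.* Let $b=\lfloor\log_8(z/(k+\Delta))\rfloor-3$. Then $b\ge2$ and $b=\Theta(\ell)$. For $j=1,\dots,b$, stage $j$ consists of $32k4^b$ bursts. Their lengths are independent and geometric on $\{1,2,\dots\}$, with mean

$$s_j=2^j(k+\Delta)/k\ge2 .$$

Let $L_j$ be the total length of the $k$ longest bursts in stage $j$. The input $I_j$ consists of stages $1,\dots,j$, followed by bursts of length one until there are at least $z+L_j$ points.

The expected length of all stages together is at most $8^{b+2}(k+\Delta)\le z/8$. So their length exceeds $z$ with probability at most $1/8$.

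A burst in stage $j$ is longer than $bs_j$ with probability at least $(1-1/s_j)^{bs_j}\ge4^{-b}$. The number of such bursts is binomial with mean at least $32k$. By Chebyshev's inequality, it is below $k$ with probability at most $1/8$.

Thus, with probability at least $3/4$, the input $I_j$ has exactly $z+L_j\le2z$ points and $L_j\ge kbs_j$. In that case $\mathrm{OPT}=0$. With probability at least $9/16$, the algorithm succeeds as well. Its total gain is then at least $L_j-\Delta$, of which at most $N$ comes from the final bursts of length one. The expected gain in stages $1,\dots,j$ is therefore at least $\frac12(kbs_j-\Delta-N)$.

Let $N_i$ be the expected number of counted takes in stage $i$. It is the same for all inputs $I_j$ with $j\ge i$, and $\sum_iN_i\le N$. By memorylessness, a take in stage $i$ has conditional expected gain $s_i$. Hence

$$\sum_{i\le j}s_iN_i\ge\tfrac12(kbs_j-\Delta-N)\qquad(1\le j\le b).$$

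Divide by $s_j$ and sum over $j$. The left side is at most $2N$. Since $\sum_j1/s_j\le k/(k+\Delta)$, the right side is at least $\frac12(kb^2-k-N)$. Thus $N\ge k(b^2-1)/5$.

*Item 2.* Let $m_0=\lceil\Delta\rceil+N+k$, $m_j=4^jm_0$ and $J=\lfloor\log_4(z/m_0)\rfloor$. We may assume $J\ge1$. Use orthogonal points in $\mathbb R^{2z}$. For $1\le j\le J$, batch $j$ has $m_j$ points of squared norm $\xi/m_j$.

The input $I_j$ consists of batches $1,\dots,j$, followed by $z-\sum_{1\le i<j}m_i$ points of squared norm $2\alpha\xi$. It has $z+m_j\le2z$ points. Serving batch $j$ from the origin shows that $\mathrm{OPT}\le\xi$.

A run that succeeds on $I_j$ has at least $m_j-\Delta-N\ge3m_j/4$ paid points. None is in the final group, and at most $m_j/3$ are in earlier batches. So with probability at least $3/4$, at least $m_j/3$ points of batch $j$ are paid.

This event depends only on the run through batch $j$, so it has the same probability on $I_J$. On $I_J$, it occurs together with success with probability at least $1/2$. Therefore

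$$\alpha\xi\ge\mathbb E[\text{total cost}\cdot\mathbf 1_{\rm success}]\ge J\cdot\frac12\cdot\frac\xi3 .$$

*Item 3.* Let $T=\lfloor(\Delta+N)/k\rfloor+1$, and suppose $(N+k)T\le z$. Present $N+k$ bursts, ending each when it is taken or when it reaches length $T$. Let $L'$ be the total length of the $k$ longest. Append bursts of length one until there are $z+L'\le2z$ points.

This is a fixed input with $\mathrm{OPT}=0$, so the deterministic algorithm succeeds on it. It makes at most $N$ takes, each with gain one. At least $k$ of the first $N+k$ bursts are not taken, so $L'=kT>\Delta+N$. Then $|M|\ge z+L'-N>z+\Delta$, a contradiction.

Hence $(N+k)(\Delta+N+k)>kz$. If $N+k\le\Delta$, this gives $N+k>k/(2\delta)$. Otherwise it gives $N+k>\sqrt{kz/2}$. ■

**Proof [of Theorem 3]** Use orthogonal points in $\mathbb R^{Jz}$, in $J$ batches. Batch $j$ has $z$ points of squared norm $(4\alpha)^j\xi/z$. On the first $j$ batches, discarding batch $j$ and using the origin gives

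$$\mathrm{OPT}+\xi\le\sum_{i=0}^{j-1}(4\alpha)^i\xi\le2(4\alpha)^{j-1}\xi .$$

So with probability at least $3/4$, at most $z/2$ points of batch $j$ are paid. This event has the same probability on the full input.

The expected number of batches in which the event fails is at most $J/4$. By Markov's inequality, with probability at least $1/2$ it holds in at least $J/2$ batches. Each of these batches contributes at least $z/2$ points to $M\cup C$. ■

## Appendix A. Bounding the number of tracked points

Write $\rho_v(a)$ for the radius of $v$ at level $a$. Let $W_a$ be the set $W$ at the end of level $a$, that is, just before the next raise or at the end of the input. Put $K'=102K+1$, so that $|W_a|\le K'$.

When $u$ becomes tracked, every earlier point $w\in S$ satisfies

$$d(u,w)\ge\sqrt{p_uf}\ge8\rho_u. \tag{7}$$

**Lemma 15** *Every point $v$ tracked by the end of level $a$ lies within $\rho_v(a)$ of $W_a$.*

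**Proof** Give $v$ a representative in $W$, initially $v$ itself. When the representative is deleted, replace it by the point that caused the deletion.

In a scan, the new representative has no larger radius than the old one, and it survives that scan. If instead an arriving point $u$ deletes $w$, then (7) gives $8\rho_u\le\max(\rho_u,\rho_w)/8$, so $\rho_u\le\rho_w/64$. In both cases, the representative moves by at most one eighth of the old representative's radius. Ratios between radii never change, so the representative's radius never exceeds that of $v$.

Level $j$ has at most one scan, at its start. During that level, the representative therefore moves by at most

$$\frac{\rho_v(j)}8\Big(1+\sum_{i\ge0}64^{-i}\Big)\le\frac38\rho_v(j).$$

The sum over $j\le a$ is at most $\frac34\rho_v(a)$. ■

**Proof [of Lemma 13]** Consider only tracked points with $p_u\ge1/n$. With $f_0=\xi/K$, their initial radii lie between $\sqrt{f_0/n}/16$ and $2^{a^*}\sqrt{f_0}/8$. These radii thus have the form $2^b$, where $b$ lies in an interval $I$ of $O(\log n+a^*)$ integers.

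For any integer $b$, let $S_a(b)$ be the set of these points that are tracked by the end of level $a$ and have $\rho_v(a)\le2^b$. Define

$$\Phi_a(b)=\mathrm{pk}(S_a(b),2^{b+2}),\qquad\Psi_a(b)=\mathrm{pk}(S_a(b-1),2^{b+2}),\qquad\Psi_{-1}(b)=0 .$$

Let $m_a(b)$ count the points first tracked at level $a$ with radius $2^b$. We have $S_{a-1}(b-1)\subseteq S_a(b)$. By (7), all $m_a(b)$ new points can be added to any $2^{b+2}$-packing of $S_{a-1}(b-1)$. Hence

$$m_a(b)\le\Phi_a(b)-\Psi_{a-1}(b). \tag{8}$$

Now fix $a$. By Lemma 15, we can map each point $v$ tracked so far to a point of $W_a$ within $\rho_v(a)$. Let $U_b$ be the image of $S_a(b)$. The sets $U_b\subseteq W_a$ increase with $b$. Put $\phi(b)=\mathrm{pk}(U_b,2^{b+1})\le K'$.

The image of a $2^{b+2}$-packing in $S_a(b)$ is a $2^{b+1}$-packing of the same size. So $\Phi_a(b)\le\phi(b)$.

Conversely, take a $2^{b+3}$-packing in $U_{b-1}$, and choose a preimage in $S_a(b-1)$ for each of its points. The preimages have pairwise distances greater than $2^{b+3}-2^b>2^{b+2}$. So

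$$\Psi_a(b)\ge\mathrm{pk}(U_{b-1},2^{b+3})\ge\phi(b+2)-|U_{b+2}\setminus U_{b-1}| .$$

Summing over $b\in I$ gives

$$\sum_{b\in I}\big(\Phi_a(b)-\Psi_a(b)\big)\le\sum_{b\in I}\big(\phi(b)-\phi(b+2)\big)+\sum_{b\in I}|U_{b+2}\setminus U_{b-1}|\le5K'.$$

Here the first sum telescopes to at most $2K'$, and each point of $W_a$ is counted at most three times in the second.

Finally, sum (8) over $0\le a\le a^*$ and $b\in I$. The number of points is at most

$$\sum_{b\in I}\Phi_{a^*}(b)+\sum_{a=0}^{a^*-1}\sum_{b\in I}\big(\Phi_a(b)-\Psi_a(b)\big)\le K'|I|+5K'a^*=O\big(K(\log n+a^*)\big).\qquad■$$
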